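\documentclass[11pt]{article}
\usepackage{fullpage,amsfonts,amssymb,amsthm,amsmath}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On Fair Reward Sharing in Mining Pools: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can, Hougaard and Pourpouneh characterized the reward sharing schemes that satisfy four basic axioms together with absolute redistribution, relative redistribution, or both. This paper gives one short proof of the three characterizations, in their model with an open-ended time horizon. Since the award of a new share equals the total loss of the earlier shares, each fairness criterion amounts to a one-step recursion. Solving the two recursions gives the first two characterizations, and subtracting one from the other gives the third. The first and third are proved as originally stated. The second requires relative redistribution to cover unpaid shares, as its verbal formulation does. An example shows that it is false otherwise.
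\end{abstract}

\noindent\textit{Keywords:} Mining pools, reward sharing, fairness, axiomatic characterization.

\noindent\textit{JEL Classification:} D63, G20, L86.

\section{Introduction}

A Bitcoin miner who works alone is paid rarely and unpredictably. Most miners therefore join a pool, and the pool needs a rule for dividing what it earns. \citet{CHP}, henceforth CHP, determined which rules treat past contributions evenly when one more contribution arrives. This paper simplifies the proof of their characterization.

\subsection{Pools and Fairness}

Members of a pool document their work by submitting \emph{shares}, which are solutions to an easier version of the mining puzzle. Occasionally a share also solves the full puzzle. The pool then collects a block reward, and the current \emph{round} closes.

Suppose that a round had lasted one share longer. \emph{Absolute redistribution} asks that the earlier shares all lose the same amount, and \emph{relative redistribution} that they all lose the same fraction. CHP combine these criteria with four basic axioms. Their three theorems say that the first criterion yields the \emph{absolute fair} schemes, the second yields the \emph{relative fair} schemes, and the two together yield the \emph{$k$-pseudo proportional} schemes.

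\subsection{Our contribution}

We prove both directions of the three theorems directly from the axioms. Like CHP, we use that there is no last moment of time. The basic axioms reduce a scheme to numbers $x^n_i$, the fraction of the net reward paid to the $i$th share in a round of length $n$. Write $\varepsilon(n)=x^n_n$. When share $n+1$ arrives, the earlier shares lose $\varepsilon(n+1)$ in total. Share $i$ therefore loses $\varepsilon(n+1)/n$ under the first criterion and $\varepsilon(n+1)x^n_i$ under the second. This determines the first two classes. Under both criteria,
\[
\varepsilon(n+1)\Big(x^n_i-\frac1n\Big)=0.
\]
So once a round is divided unequally, further shares receive nothing. This determines the third class.

The argument replaces Appendices A--E of CHP and saves work in three places. First, a single auxiliary round gives both of their preliminary lemmas, with no distinction between overlapping and non-overlapping rounds. Second, one balance equation shows that each fairness criterion is \emph{equivalent} to a recursion. It does the work of their two inductive uniqueness proofs, and summing the recursion replaces their two telescoping computations of the budget. Third, the displayed identity removes the case analysis behind the third theorem. That analysis treats length two and general length separately, and in each distinguishes whether the last share receives everything, nothing, or something in between.

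One statement needs a correction. In words, CHP apply relative redistribution to every earlier share, and the proof of their Theorem~2 uses it that way. Their formula, however, exempts shares with award zero. We prove Theorem~2 for the verbal version and show in Example~\ref{ex:zero} that it fails for the formula. Theorem~1 is unaffected, and we prove Theorem~3 for both versions.

\subsection{Related Literature}

The model, the axioms and the three classes are due to CHP, whose proof is the only earlier one we know. Several of our ingredients also come from it. CHP reduce the problem to ranks and lengths by using later auxiliary rounds and by moving one share at a time. The two recursions appear inside their induction steps, and Case~2c in the proof of their Theorem~3 compares the two criteria when all awards are positive. Our contribution is the shorter route through these ideas. All references to CHP are to the arXiv version of July 2021. We have not been able to consult the full text of the journal version \citep{CHPj}.

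The study of pool payout rules goes back to \citet{Ros}. \citet{SBBR} examine their incentive properties, and \citet{CPR} take an axiomatic approach to block rewards at the level of the protocol. Writing a rule for sequential contributions as an array is a familiar device, used for example by \citet{GHMO}. The product that defines relative fair schemes is the classical stick-breaking formula \citep[see][]{Hal}, read from the last share backwards. No result from these papers is used below.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:axioms} states the axioms and two lemmas, Section~\ref{sec:fair} gives the characterizations, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

\section{Model and notation}\label{sec:model}

A \emph{share} is a pair consisting of an admissible hash and a time signature. Time signatures form a linearly ordered set with no greatest element.\footnote{CHP use this assumption implicitly. Their Appendix A constructs rounds that come after two arbitrary given rounds.} A \emph{round} is a nonempty finite set of shares with distinct time signatures, listed chronologically. Its last share plays the role of the full solution. A \emph{history} $H=(P_1,\dots,P_l)$ is any finite sequence of rounds, each ending before the next begins. For a share $s$ of $H$, let $P(s)$ be its round and let $\rho(s)\in\{1,\dots,|P(s)|\}$ be its \emph{rank} in that round. The block reward is a constant $B>0$.

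\begin{definition}
A \emph{reward sharing scheme} $\alpha$ specifies an award $\alpha(s,H)\geq0$ for each history $H$ and each share $s$ of $H$.
\end{definition}

The axioms refer to three operations on a history $H$. The \emph{restriction} $H|_r$ is the history whose only round is $P_r$. An \emph{extension} at round $r$ appends one share to $P_r$, later than its other shares and earlier than any subsequent round. A \emph{time-shift} at $s$ replaces $s$ with any new share that takes the same place in the chronological order and belongs to the same round.

\section{Axioms}\label{sec:axioms}

Each condition below is required for every history $H$. We call the first four the \emph{basic axioms}.

\begin{itemize}
\item \textbf{Fixed total reward:} The sum $\sum_{s\in P}\alpha(s,H)$ is the same for all rounds $P$ of $H$.
\item \textbf{Ordinality:} If $H'$ is a time-shift of $H$ at $s^*$, then $\alpha(s,H')=\alpha(s,H)$ for all shares $s\neq s^*$ of $H$.
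\item \textbf{Budget limit:} $\sum_{s\in P}\alpha(s,H)\leq B$ for all rounds $P$ of $H$.
\item \textbf{Round based rewards:} $\alpha(s,H)=\alpha(s,H|_r)$ for all $r$ and all $s\in P_r$.
\end{itemize}

The fairness axioms concern every round $P_r$ with $|P_r|>1$ and every extension $H'$ of $H$ at that round.

\begin{itemize}
\item \textbf{Absolute redistribution:} The difference $\alpha(s,H)-\alpha(s,H')$ is the same for all $s\in P_r$.
\item \textbf{Relative redistribution:} The ratio $\alpha(s,H')/\alpha(s,H)$ is the same for all $s\in P_r$ with $\alpha(s,H)\neq0$.
\item \textbf{Full relative redistribution:} There is a number $\theta$ such that $\alpha(s,H')=\theta\,\alpha(s,H)$ for all $s\in P_r$.
\end{itemize}

\begin{remark}\label{rem:full}
Relative redistribution is the formula displayed by CHP, and the full version is their verbal requirement. The full version adds exactly one demand: a share of $P_r$ with award zero in $H$ also has award zero in $H'$.
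\end{remark}

We now translate the axioms into statements about triangular arrays $x=(x^n_i)_{1\leq i\leq n<\infty}$ of real numbers. We write $x^n=(x^n_1,\dots,x^n_n)$ for row $n$ and $\varepsilon(n)=x^n_n$ for the diagonal. An array is a \emph{table} if its entries are nonnegative and each row sums to $1$.

\begin{lemma}\label{lem:table}
A scheme $\alpha$ satisfies the basic axioms if and only if there are $R\in[0,B]$ and a table $x$ such that, for every history $H$ and every share $s$ of $H$,
\begin{equation}\label{eq:table}
\alpha(s,H)=R\,x^{|P(s)|}_{\rho(s)}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:table}.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\alpha$ be given by \eqref{eq:table} with $R>0$ and a table $x$. Then $\alpha$ satisfies absolute redistribution if and only if
\begin{equation}\label{eq:stepA}
x^{n+1}_i=x^n_i-\varepsilon(n+1)\,\frac1n\qquad\text{for all }1\leq i\leq n,
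\end{equation}
and it satisfies full relative redistribution if and only if
\begin{equation}\label{eq:stepR}
x^{n+1}_i=x^n_i-\varepsilon(n+1)\,x^n_i\qquad\text{for all }1\leq i\leq n.
\end{equation}
Moreover, if an arbitrary array has $\varepsilon(1)=1$ and obeys either recursion, then each of its rows sums to $1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:step}.
\end{proof}

\section{Fair reward sharing schemes}\label{sec:fair}

In each class below, the net reward $R\in[0,B]$ is a parameter that does not depend on the history. Empty sums equal $0$ and empty products equal $1$.

\subsection{Absolute Fairness}

A scheme is \emph{absolute fair} if it has the form \eqref{eq:table} with
\begin{equation}\label{eq:abs}
x^n_i=\varepsilon(i)-\sum_{j=i+1}^{n}\frac{\varepsilon(j)}{j-1},
\end{equation}
where $\varepsilon:\mathbb N\to[0,1]$ satisfies $\varepsilon(1)=1$ and
\begin{equation}\label{eq:tail}
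\varepsilon(i)\geq\sum_{j=i+1}^{\infty}\frac{\varepsilon(j)}{j-1}\qquad\text{for all }i\geq1.
\end{equation}

\begin{theorem}[CHP, Theorem 1]\label{thm:abs}
A scheme satisfies the basic axioms and absolute redistribution if and only if it is absolute fair.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:classes}.
\end{proof}

\subsection{Relative Fairness}

A scheme is \emph{relative fair} if it has the form \eqref{eq:table} with
\begin{equation}\label{eq:rel}
x^n_i=\varepsilon(i)\prod_{j=i+1}^{n}\big(1-\varepsilon(j)\big),
\end{equation}
where $\varepsilon:\mathbb N\to[0,1]$ satisfies $\varepsilon(1)=1$.

\begin{theorem}[CHP, Theorem 2, with the axiom in its verbal form]\label{thm:rel}
A scheme satisfies the basic axioms and full relative redistribution if and only if it is relative fair.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:classes}.
\end{proof}

The word ``full'' cannot be dropped.

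\begin{example}\label{ex:zero}
Take $R=B$ and the table with $x^2=(1,0)$ and $x^n=(1/n,\dots,1/n)$ for $n\neq2$. The basic axioms hold by Lemma~\ref{lem:table}. Relative redistribution holds as well: a round of length $2$ has only one paid share, and extending a round of length $n\geq3$ multiplies every award by $n/(n+1)$. But the scheme is not relative fair. In \eqref{eq:rel}, $\varepsilon(2)=x^2_2=0$ would force $x^3_2=0$, whereas $x^3_2=1/3$.
\end{example}

\subsection{Combining absolute and relative redistribution}

Let $k\in\{2,3,\dots\}\cup\{\infty\}$ and $\delta\in[0,R]$. The corresponding \emph{$k$-pseudo proportional} scheme pays the shares of a round of length $n$, in order of rank,
\begin{equation}\label{eq:pseudo}
\Big(\frac Rn,\dots,\frac Rn\Big)\quad\text{if }n<k,
\qquad
\Big(\underbrace{\frac{R-\delta}{k-1},\dots,\frac{R-\delta}{k-1}}_{k-1},\ \delta,\ \underbrace{0,\dots,0}_{n-k}\Big)\quad\text{if }n\geq k.
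\end{equation}
The case $k=\infty$ is the \emph{proportional} scheme.

\begin{theorem}[CHP, Theorem 3]\label{thm:both}
A scheme satisfies the basic axioms, absolute redistribution and relative redistribution if and only if it is $k$-pseudo proportional for some $k\in\{2,3,\dots\}\cup\{\infty\}$. The same holds with full relative redistribution in place of relative redistribution.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:both}.
\end{proof}

\begin{corollary}[CHP, Corollary 1]
A scheme satisfies the axioms of Theorem~\ref{thm:both} and always gives every share a positive award if and only if it is proportional with $R\in(0,B]$.
\end{corollary}
\begin{proof}
All awards in \eqref{eq:pseudo} are positive exactly when $R>0$ and $k=\infty$.
\end{proof}

\section{Conclusion}\label{sec:conc}

Under the basic axioms, a new share is paid for by the earlier shares of its round. Absolute redistribution divides this cost equally, and full relative redistribution divides it in proportion to current awards. The two divisions agree exactly when the current awards are equal or the cost is zero. These two possibilities are the two phases of a $k$-pseudo proportional scheme.

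\begin{thebibliography}{9}

\bibitem[Can et~al.(2021)]{CHP}
Can, B., J.~L. Hougaard, and M.~Pourpouneh (2021).
On reward sharing in blockchain mining pools. arXiv:2107.05302.

\bibitem[Can et~al.(2022)]{CHPj}
Can, B., J.~L. Hougaard, and M.~Pourpouneh (2022).
On reward sharing in blockchain mining pools. \emph{Games and Economic Behavior} 136, 274--298.

\bibitem[Chen et~al.(2019)]{CPR}
Chen, X., C.~Papadimitriou, and T.~Roughgarden (2019).
An axiomatic approach to block rewards. In \emph{Proceedings of the 1st ACM Conference on Advances in Financial Technologies}, 124--131.

\bibitem[Gudmundsson et~al.(2023)]{GHMO}
Gudmundsson, J., J.~L. Hougaard, J.~D. Moreno-Ternero, and L.~P. {\O}sterdal (2023).
Successive incentives. arXiv:2311.12494.

\bibitem[Halmos(1944)]{Hal}
Halmos, P.~R. (1944).
Random alms. \emph{Annals of Mathematical Statistics} 15, 182--189.

\bibitem[Rosenfeld(2011)]{Ros}
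Rosenfeld, M. (2011).
Analysis of Bitcoin pooled mining reward systems. arXiv:1112.4980.

\bibitem[Schrijvers et~al.(2016)]{SBBR}
Schrijvers, O., J.~Bonneau, D.~Boneh, and T.~Roughgarden (2016).
Incentive compatibility of Bitcoin mining pool reward functions. In \emph{Financial Cryptography and Data Security}.

\end{thebibliography}

\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:table}}\label{app:table}

\begin{proof}
\textbf{If part.} Every round receives $R\leq B$ in total. Restrictions and time-shifts preserve the rank and the round length of each share that they retain.

\textbf{Only if part.} By round based rewards, the awards in a round $P$, listed by rank, form a vector $a(P)$ that does not depend on the rest of the history. Take any two rounds $P=\{s_1,\dots,s_n\}$ and $Q$, and choose a round $Z=\{z_1,\dots,z_n\}$ that begins after both have ended. Fixed total reward, applied to the histories $(P,Z)$ and $(Q,Z)$, shows that $a(P)$ and $a(Q)$ have the same sum. So all rounds have a common total $R$, and $R\in[0,B]$ by budget limit.

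Now suppose also that $|Q|=n$. In the one-round history $(P)$, replace $s_n$ by $z_n$, then $s_{n-1}$ by $z_{n-1}$, and so on down to $s_1$. Each step is a time-shift, since $z_i$ comes after $s_1,\dots,s_{i-1}$ and before $z_{i+1},\dots,z_n$. By ordinality the step preserves the awards at all ranks other than $i$. It preserves the award at rank $i$ too, because the total is $R$. Thus $a(P)=a(Z)$, and in the same way $a(Q)=a(Z)$. Hence $a(P)$ depends only on $n$. Put $x^n=a(P)/R$ if $R>0$, and take any table if $R=0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

\begin{proof}
Fix $n$ and put $\ell_i=x^n_i-x^{n+1}_i$ for $i\leq n$. Some round of length $n$ has an extension, and in every such extension the share of rank $i$ loses $R\ell_i$. Each of the two axioms therefore says that $\ell$ is a scalar multiple of a vector $w$, where
\[
w=(1/n,\dots,1/n)\quad\text{(absolute)},\qquad w=x^n\quad\text{(full relative)}.
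\]
For $n=1$, where the axioms demand nothing, this holds automatically because $w=(1)$. In both cases the entries of $w$ sum to $1$, while
\[
\sum_{i=1}^n\ell_i=1-\big(1-\varepsilon(n+1)\big)=\varepsilon(n+1).
\]
So $\ell$ is a multiple of $w$ if and only if $\ell=\varepsilon(n+1)w$. This is \eqref{eq:stepA} in the first case and \eqref{eq:stepR} in the second.

For the last claim, row $1$ sums to $\varepsilon(1)=1$. If row $n$ sums to $1$, then either recursion removes $\varepsilon(n+1)$ in total from its entries, and the new diagonal entry restores this amount.
\end{proof}

\section{Proof of Theorems~\ref{thm:abs} and~\ref{thm:rel}}\label{app:classes}

The scheme with $R=0$ pays nothing. It satisfies all the axioms of Section~\ref{sec:axioms} and lies in all three classes (take $\varepsilon(n)=0$ for $n\geq2$, or $k=\infty$). Here and in Appendix~\ref{app:both} we may therefore assume $R>0$.

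\begin{proof}
Column $i$ of an array starts at $x^i_i=\varepsilon(i)$. In passing from row $j-1$ to row $j$, recursion \eqref{eq:stepA} subtracts $\varepsilon(j)/(j-1)$, and recursion \eqref{eq:stepR} multiplies by $1-\varepsilon(j)$. Hence \eqref{eq:stepA} is equivalent to \eqref{eq:abs}, and \eqref{eq:stepR} is equivalent to \eqref{eq:rel}. When $\varepsilon$ takes values in $[0,1]$, the entries \eqref{eq:rel} are always nonnegative, and the entries \eqref{eq:abs} are all nonnegative exactly when \eqref{eq:tail} holds.

\textbf{If part.} The array \eqref{eq:abs} or \eqref{eq:rel} is nonnegative, has $\varepsilon(1)=1$ and obeys its recursion. By the last claim of Lemma~\ref{lem:step} it is a table. Lemmas~\ref{lem:table} and~\ref{lem:step} now give the axioms.

\textbf{Only if part.} Lemma~\ref{lem:table} provides a table, whose diagonal necessarily lies in $[0,1]$ and starts at $1$. Lemma~\ref{lem:step} gives the relevant recursion. So the table satisfies \eqref{eq:abs} and \eqref{eq:tail} in the absolute case, and \eqref{eq:rel} in the relative case.
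\end{proof}

\section{Proof of Theorem~\ref{thm:both}}\label{app:both}

\begin{proof}
\textbf{If part.} The vectors \eqref{eq:pseudo} are nonnegative and sum to $R$, so Lemma~\ref{lem:table} gives the basic axioms. Extend a round of length $n$. If $n<k$, its $n$ shares have equal positive awards before the extension and equal awards after it. If $n\geq k$, their awards do not change. Either way, absolute redistribution and both versions of relative redistribution hold.

\textbf{Only if part.} Lemmas~\ref{lem:table} and~\ref{lem:step} give a table obeying \eqref{eq:stepA}. In particular $0\leq x^{n+1}_i\leq x^n_i$, so zero awards stay zero. By Remark~\ref{rem:full}, full relative redistribution holds, and with it \eqref{eq:stepR}. Subtracting the two recursions gives
\begin{equation}\label{eq:key}
\varepsilon(n+1)\Big(x^n_i-\frac1n\Big)=0\qquad\text{for all }1\leq i\leq n.
\end{equation}

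Call a row \emph{uniform} if its entries are equal. If all rows are uniform, the scheme is \eqref{eq:pseudo} with $k=\infty$. Otherwise let $x^k$ be the first row that is not uniform, so $k\geq2$. Since $x^{k-1}$ is uniform, \eqref{eq:stepA} shows that the first $k-1$ entries of $x^k$ are equal, each to $(1-\varepsilon(k))/(k-1)$. Whenever $x^n$ is not uniform, \eqref{eq:key} gives $\varepsilon(n+1)=0$. Then $x^{n+1}=(x^n,0)$ by \eqref{eq:stepA}, and this row is again not uniform. So every row after $x^k$ consists of $x^k$ followed by zeros. This is \eqref{eq:pseudo} with $\delta=R\,\varepsilon(k)$.
\end{proof}

\end{document}
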